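\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem,natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\stoch}{\stackrel{\mathsf P}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}

\numberwithin{equation}{section}
\theorembodyfont{\em}
\newtheorem{Lem}{Lemma}[section]
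\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}

\title{Least squares estimation and the stability parameter in unstable
spatial unilateral autoregressive models of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares estimator is studied for unilateral autoregressions on
$\ZZ^d$, $d\geq2$, with an arbitrary finite set of lags and an arbitrary
unstable parameter. In a suitable basis its coordinates converge jointly to a
non-degenerate law, at rates $n^\gamma(\log n)^{\kappa/2}$ with $\gamma$
rational and $\kappa$ an integer. This is a spatial counterpart of the
Chan--Wei theorem. The limit is built from a normal vector and from the
solutions of finitely many hyperbolic stochastic partial differential
equations. It is normal if and only if the estimator of the stability
parameter converges faster than $1/n$, and that estimator has a
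non-degenerate limit law in either case. In the plane, for rectangular sets of
lags, normality fails exactly when the characteristic curve has two distinct
tangents at a point of the unit torus.
\end{abstract}

\section{Introduction}\label{sec1}

Let $d\geq2$, let $S\subset\ZZ_+^d\setminus\{0\}$ be a set of $N$ lags, and
define a unilateral autoregressive field $\{X_t:t\in\ZZ^d\}$ with real
coefficients by
\begin{equation}\label{model}
 X_t=\begin{cases}
  \sum_{\ell\in S}\theta_\ell X_{t-\ell}+\varepsilon_t,&t\in U,\\
  0,&t\notin U.\end{cases}
\end{equation}
Here $U\subset\RR^d$ is a non-empty open cone such that
$U+[0,\infty)^d\subset U$ and all sets $\{x\in U:x\leq y\}$ are bounded,
inequalities being coordinatewise. We fix $x_0\in U$ and observe the field on
\[
 T_n:=\ZZ^d\cap nT,\qquad\text{where}\quad T:=\{x\in U:x\leq x_0\}.
\]
The choice $U=(0,\infty)^d$ gives rectangles, and $U=\{x_1+x_2>0\}$ gives
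triangles in the plane.

The characteristic polynomial of the model and its {\em stability parameter\/}
are
\[
 p(z):=1-\sum_{\ell\in S}\theta_\ell z^\ell,\qquad
 \varrho(p):=\max\big\{|\lambda|:p(\zeta/\lambda)=0
 \text{ for some }\zeta\in\TT^d\big\},
\]
where $\TT$ is the unit circle and $\varrho(1):=0$. By the maximum principle
for $1/p$, the number $1/\varrho$ is the radius of the largest polydisc around
the origin that is free of zeros of $p$. The model is stable if $\varrho<1$
and unstable if $\varrho=1$. For $p=1-\alpha z_1-\beta z_2$ one has
$\varrho=|\alpha|+|\beta|$. The least squares estimator (LSE)
$\widehat\theta_n$ minimizes
\[
 \sum_{t\in T_n}\Big(X_t-\sum_{\ell\in S}\theta_\ell X_{t-\ell}\Big)^2.
\]
We write $\widehat p_n$ for the fitted polynomial and put
$\widehat\varrho_n:=\varrho(\widehat p_n)$.

For time series the limit law of the LSE is known at every unstable parameter.
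\citet{cw} showed that each root on the unit circle contributes functionals of
Wiener processes, with rates $n,n^2,\dots$, the simplest instance being the
Dickey--Fuller limit. For random fields the stable case is classical
\citep{tj}, but the limit theorems for the unstable case that we know of
concern planar models with lags in $\{0,1\}^2$. \citet{brf} treated the doubly
geometric model. For $p=1-\alpha z_1-\beta z_2$, \citet{paul} found the growth
of the variances and \citet{bpz} obtained a singular normal limit for the LSE.
\citet{bps} then showed that in the remaining direction, that of $\varrho$,
the rate is $n^{5/4}$ and the limit is again normal when $\alpha\beta\neq0$.
\citet{bp} added the lag $(1,1)$. They obtained singular normal limits on part
of the boundary of the tetrahedron of stability, left the rest of it open, and
found functionals of the Wiener sheet in the normal equations at the vertices.
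These proofs use explicit moving average coefficients, which are not available
in general.

These results raise two questions. Does the LSE have exact rates and a limit
law in every unstable model? And why are the normal limit and the rate faster
than $n$ found by \citet{bps} so different from the time series case? We
answer both. From now on $\varrho(p)=1$.

We first need a canonical form of the model, in the spirit of \citet{ssw}. Let
$\cQ$ be the real span of the monomials $z^\ell$, $\ell\in S$, and let
$\dd\zeta$ be the uniform probability measure on $\TT^d$. By Lemma \ref{clr}
below, each non-zero $q\in\cQ$ satisfies
\begin{equation}\label{type}
 M_q(n):=n^d\int_{\TT^d}\Big|\frac qp\big((1-1/n)\zeta\big)\Big|^2\dd\zeta
 \sim c\,n^{2\gamma}(\log n)^\kappa\qquad\text{as } n\to\infty,
\end{equation}
with $c>0$, a rational $\gamma\geq d/2$ and an integer $\kappa\geq0$. We call
$(\gamma,\kappa)$ the {\em type\/} of $q$ and order such pairs
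lexicographically. The polynomials whose type does not exceed a given one
form, together with $0$, a subspace. Extending a basis step by step along this
chain of subspaces, we get a basis $q_1,\dots,q_N$ of $\cQ$, with types
$(\gamma_j,\kappa_j)$, such that any non-trivial combination of basis elements
of one type has that type. Define the rates $r_j(n)$ and the normalized
estimation error $H_n\in\RR^N$ by
\[
 r_j(n):=n^{\gamma_j}(\log n)^{\kappa_j/2},\qquad
 \widehat p_n=p-\sum_{j=1}^N\frac{H_{n,j}}{r_j(n)}\,q_j .
\]

Next we describe the limit. For $\tau\in\TT^d$ and a polynomial $q\neq0$, let
$q^\tau(s)$ be the non-zero homogeneous term of lowest degree in the Taylor
expansion at $s=0$ of
$q(\tau e^{-s}):=q(\tau_1e^{-s_1},\dots,\tau_de^{-s_d})$. Put
\[
 P_\tau:=p^\tau,\qquad m_\tau:=\deg P_\tau,\qquad
 \nu_\tau(q):=m_\tau-\deg q^\tau .
\]
By Hurwitz's theorem $P_\tau$ has no zeros in
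$\CC_+^d:=\{s:\re s_l>0\text{ for all }l\}$. We call $\tau$ a {\em
Dickey--Fuller point\/} if some non-zero $q\in\cQ$ has type $(\nu_\tau(q),0)$,
that is, if the order of the pole of $q/p$ at $\tau$ alone accounts for the
rate of $q$. Let $\cZ$ be the set of these points; it is closed under
conjugation. Put $Q_{j,\tau}:=q_j^\tau$ if $q_j$ has type $(\nu_\tau(q_j),0)$,
and $Q_{j,\tau}:=0$ otherwise. Lemma \ref{local} shows that $\cZ$ is finite
and that there are locally square integrable functions $G_{j,\tau}$, vanishing
outside $[0,\infty)^d$, with
\begin{equation}\label{laplace}
 \int e^{-s\cdot x}G_{j,\tau}(x)\,\dd x=\frac{Q_{j,\tau}(s)}{P_\tau(s)},
 \qquad s\in\CC_+^d .
\end{equation}

Let $\cH$ be the real Hilbert space of families
$\phi=(\phi_\tau)_{\tau\in\cZ}$ in $L^2(T;\CC)$ with
$\phi_{\bar\tau}=\overline{\phi_\tau}$, with inner product
$\langle\phi,\phi'\rangle=\sum_\tau\int_T\phi_\tau\overline{\phi'_\tau}$.
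Define Hilbert--Schmidt operators on $\cH$ by
\[
 (K_j\phi)_\tau(x):=\int_TG_{j,\tau}(x-y)\phi_\tau(y)\,\dd y .
\]
Let $W=\sum_k\omega_ke_k$ be white noise on $\cH$, where $(e_k)$ is an
orthonormal basis and the $\omega_k$ are independent standard normal
variables. The double Wiener--It\^o integral of a Hilbert--Schmidt operator
$M$ is
$\cI(M):=\sum_{i,k}\langle e_i,Me_k\rangle(\omega_i\omega_k-\delta_{ik})$.
Set
\[
 V_j:=K_jW,\qquad B:=\big(\langle V_i,V_j\rangle\big)_{i,j=1}^N,\qquad
 Y:=\big(\cI(K_j)\big)_{j=1}^N .
\]
Thus $V_{j,\tau}$ solves the hyperbolic equation
$P_\tau(\partial)V_{j,\tau}=Q_{j,\tau}(\partial)W_\tau$ inside $T$. If
$\cZ=\emptyset$, then $B=0$ and $Y=0$.

\begin{Thm}\label{main}
Let $\varrho(p)=1$ and let the $\varepsilon_t$ be independent, with mean $0$,
variance $1$ and uniformly integrable squares. There is a positive definite
matrix $\Sigma$, given by \eqref{sigma}, such that $\Gamma:=\Sigma-\E B$ is
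positive semidefinite and
\[
 H_n\distr H:=(\Gamma+B)^{-1}(\xi+Y)\qquad\text{as } n\to\infty,
\]
where $\xi$ has law $\mathcal N(0,\Gamma)$ and is independent of $W$. The
matrix $\Gamma+B$ is almost surely invertible, and the law of $H$ is not
concentrated on any affine hyperplane.
\end{Thm}

By the last assertion, all the rates $r_j(n)$ are exact. To state the result
on the stability parameter, put
$P_{\tau,h}:=P_\tau-\sum_jh_jQ_{j,\tau}$ for $h\in\RR^N$, and
\[
 \sigma(h):=\sup\big\{\min\nolimits_l\re s_l:\ s\in\CC_+^d,\
 P_{\tau,h}(s)=0\text{ for some }\tau\in\cZ\big\},\qquad\sup\emptyset:=0 .
\]

\begin{Thm}\label{stab}
Under the conditions of Theorem \ref{main} the following are equivalent:
\[
 \text{{\rm (i)} $H$ is normal;}\qquad
 \text{{\rm (ii)} $\cZ=\emptyset$;}\qquad
 \text{{\rm (iii)} $n(\widehat\varrho_n-1)\stoch0$.}
\]
If they hold, then $H$ has law $\mathcal N(0,\Sigma^{-1})$, and there are a
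pair of rationals $(a,b)>(1,0)$ and a function $g$ such that $g(H)$ is not
almost surely constant and
\begin{equation}\label{rho1}
 n^a(\log n)^b(\widehat\varrho_n-1)\distr g(H).
\end{equation}
If they fail, then
\begin{equation}\label{rho2}
 n(\widehat\varrho_n-1)\distr\sigma(H),
\end{equation}
where $0\leq\sigma(H)<\infty$ and $\PP(\sigma(H)>x)>0$ for every $x$.
\end{Thm}

So the two features found by \citet{bps}, normality and a rate faster than
$n$, imply each other in every unstable spatial model. A Dickey--Fuller point
requires one of the rates to be $n^\gamma$ with an integer $\gamma>d/2$ (Lemma
\ref{local}). In the absence of such a rate the limit is therefore normal. In
the plane, $\cZ$ can be read off from the curve $p=0$.

\begin{Thm}\label{plane}
Let $d=2$. If $\tau\in\cZ$, then $P_\tau$ has two non-proportional linear
factors, that is, the curve $p=0$ has two distinct tangents at $\tau$. If
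$S\cup\{0\}=\{0,\dots,k_1\}\times\{0,\dots,k_2\}$, then conversely every such
$\tau\in\TT^2$ belongs to $\cZ$.
\end{Thm}

We give some examples. Let $p=1-\alpha z_1-\beta z_2$ with $\alpha,\beta>0$
and $\alpha+\beta=1$, and put $r=1-1/n$. Summing a geometric series gives, for
$q=c_1z_1+c_2z_2$,
\[
 M_q(n)=n^2\int_\TT\frac{r^2|c_1\zeta+c_2|^2}
 {1-r^2+r^2\alpha\beta|1-\zeta|^2}\,\dd\zeta .
\]
Hence $z_1-z_2$ and $z_2$ have the rates $n$ and $n^{5/4}$ of \citet{bps}, and
the limit is normal because $5/4$ is not an integer. The same computation for
$p=1-(z_1+z_2+z_3)/3$ and $q=z_3$ gives the rate $n^{3/2}(\log n)^{1/2}$. If
$p=1-z_2\varphi(z_1)$, where $\varphi$ is a real polynomial with
$|\varphi(\zeta)|^2=1-4^{-k}|1-\zeta|^{2k}$ on $\TT$, then $z_2(1-z_1)^i$ has
the rate $n^{3/2-(2i+1)/(4k)}$ for $0\leq i<k$.

The polynomial $1-\theta_1z_1-\theta_2z_2-\theta_3z_1z_2$ of \citet{bp} has a
multiple zero on $\TT^2$ only if it equals $(1\pm z_1)(1\pm z_2)$. So $H$ is
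normal on the whole boundary of their tetrahedron, including the part left
open there, except at the four vertices. For $p=(1-z_1)(1-z_2)$ and
$T=(0,1]^2$, the basis $z_1(1-z_2)$, $z_2(1-z_1)$, $z_1z_2$ has the rates
$n^{3/2}$, $n^{3/2}$, $n^2$. Here $V_1=V_2=0$, $V_3$ is a Wiener sheet
$\mathcal W$, and $\Sigma_{33}=\E B_{33}=1/4$. Thus the third row of $\Gamma$
vanishes, and $P_{\tau,h}=s_1s_2-h_3$ at $\tau=(1,1)$. We obtain
\[
 n^2\big(\widehat\theta_{n,1}+\widehat\theta_{n,2}+\widehat\theta_{n,3}-1\big)
 \distr H_3=\frac{\int_T\mathcal W\,\dd\mathcal W}{\int_T\mathcal W^2\,\dd x},
 \qquad n(\widehat\varrho_n-1)\distr\sqrt{\max\{H_3,0\}} .
\]

We now reduce Theorem \ref{main} to two propositions. Write
\[
 F_{j,n}(z):=\frac{q_j(z)}{r_j(n)p(z)}=\sum_kf_{j,n}(k)z^k,\qquad
 K_{j,n}:=\big(f_{j,n}(t-u)\big)_{t,u\in T_n},
\]
where $f_{j,n}(k)=0$ unless $k\in\ZZ_+^d\setminus\{0\}$. Let
$\varepsilon:=(\varepsilon_t)_{t\in T_n}$. Since $U+[0,\infty)^d\subset U$,
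iterating \eqref{model} shows that the vector of residuals of the polynomial
$p-\sum_jh_jq_j/r_j(n)$ is $\varepsilon-\sum_jh_jK_{j,n}\varepsilon$. The
normal equations are therefore
\[
 A_nH_n=D_n,\qquad
 A_n:=\big(\varepsilon^\top K_{i,n}^\top K_{j,n}\varepsilon\big)_{i,j=1}^N,
 \qquad D_n:=\big(\varepsilon^\top K_{j,n}\varepsilon\big)_{j=1}^N .
\]
By the continuous mapping theorem, Theorem \ref{main} and the equivalence of
(i) and (ii) in Theorem \ref{stab} follow from the next two statements.

\begin{Pro}\label{conv}
The matrix $\Gamma$ is positive semidefinite, and
$(A_n,D_n)\distr(A,D):=(\Gamma+B,\xi+Y)$ as $n\to\infty$.
\end{Pro}

\begin{Pro}\label{limit}
The matrix $A$ is almost surely invertible and the law of $H=A^{-1}D$ is not
concentrated on an affine hyperplane. If $\cZ\neq\emptyset$, this law is not
normal.
\end{Pro}

Several ideas in the proofs come from elsewhere. The asymptotics \eqref{type}
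rest on a theorem of \citet{clr}. The polynomials $P_\tau$ are localizations
in the sense of \citet{abg}, used for coefficients of rational functions by
\citet{bape}. Proposition \ref{approx} is modelled on the profile
decompositions of \citet{ger}. The splitting of a Gaussian quadratic form into
a normal and a chi-squared part goes back to \citet{sev}, and the reduction to
Gaussian errors to \citet{rot}. Theorem \ref{plane} uses the determinantal
representation of \citet{gkvw}, who build on work of Kummert. For $d=2$, the
related question of when $q/p$ is square integrable on the torus is studied by
\citet{kn}.

\section{Results on the covariance structure}\label{sec2}

In deterministic statements $n$ may be any large real number. We write $|x|$
for the $\ell^1$ norm of a vector, $\one:=(1,\dots,1)$, $\|\cdot\|$ for
Hilbert space and operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt
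norm. The constant $C$ may change from line to line.

We use the following standard facts \citep{bcr}. Sets and functions defined
from semialgebraic ones by first order formulas are semialgebraic. A
semialgebraic family of non-empty sets has a semialgebraic selection. A
countable semialgebraic set is finite. A semialgebraic function satisfies a
non-trivial polynomial equation. A semialgebraic function of $n$ is continuous
for large $n$, and is either eventually zero or asymptotic to $cn^a$ with
$c\neq0$.

\begin{Lem}\label{clr}
Let $\Phi$ be a real, continuous, semialgebraic function on
$(n_0,\infty)\times\TT^d$. Then $\int\Phi(n,\zeta)\,\dd\zeta$ either vanishes
for large $n$, or is asymptotic to $cn^a(\log n)^b$ with $c\neq0$,
$a\in\mathbb Q$ and $b\in\ZZ_+$.
\end{Lem}

\pf A rational parametrization of $\TT$ turns this into the integral of a
semialgebraic function over $\RR^d$. By \citet{clr}, see also
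\citet[Theorem 1.3]{cm}, such an integral is, as a function of its parameters,
a polynomial in globally subanalytic functions and in logarithms of positive
globally subanalytic functions. In one variable, globally subanalytic
functions have convergent Puiseux expansions at infinity. Hence the integral
is a polynomial in $\log n$ whose coefficients are convergent Puiseux series
in $1/n$, and we take its leading term. \proofend

This proves \eqref{type}. By Parseval's identity, \eqref{type} implies
\begin{equation}\label{l2}
 n^d\sum_kf_{j,n}(k)^2e^{-c|k|/n}=O(1)\qquad\text{for every } c>0 .
\end{equation}
Let $f_n(k):=(f_{j,n}(k))_{j=1}^N$, and define matrix-valued measures on
$[0,\infty)^d$ by
\[
 \mu_n:=n^d\sum_kf_n(k)f_n(k)^\top\delta_{k/n}.
\]

\begin{Pro}\label{mean}
The measures $\mu_n$ converge vaguely to a measure $\mu$, and
\begin{equation}\label{sigma}
 \E A_n\to\Sigma:=\int\operatorname{vol}\big(T\cap(T+x)\big)\,\mu(\dd x).
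\end{equation}
The matrix $\Sigma$ is positive definite.
\end{Pro}

\pf Fix $\lambda\in(0,\infty)^d$ and put $z_l=(1-\lambda_l/n)\zeta_l$. By
\eqref{l2} and Parseval's identity,
\begin{equation}\label{lap}
 \int e^{-2\lambda\cdot x}\mu_{n,ij}(\dd x)
 =n^d\int\re\big(F_{i,n}(z)\overline{F_{j,n}(z)}\big)\,\dd\zeta+o(1).
\end{equation}
This quantity is bounded, so it converges by Lemma \ref{clr}. Apply the
continuity theorem for Laplace transforms to the positive measures
$v^\top\mu_nv$, $v\in\RR^N$. Together with \eqref{l2} it shows that
$\mu_n\to\mu$ vaguely, and that the limit in \eqref{lap} is the Laplace
transform of $\mu_{ij}$.

The boundary of $T$ is a null set, because a line parallel to $\one$ meets
$\partial U$ at most once. Therefore
$n^{-d}\#(T_n\cap(T_n+k))-\operatorname{vol}(T\cap(T+k/n))\to0$ uniformly in
$k$. The integrand in \eqref{sigma} is continuous and has compact support, so
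\eqref{sigma} follows.

For positive definiteness we need two properties of $\mu$. First,
$r_j(cn)/r_j(n)\to c^{\gamma_j}$ for $c>0$. Comparing $\mu_n$ with $\mu_{cn}$
we get, for bounded Borel sets $E$,
\begin{equation}\label{scale}
 \mu(cE)=c^{-d}\diag(c^{\gamma_j})\,\mu(E)\,\diag(c^{\gamma_j}).
\end{equation}
Second,
\begin{equation}\label{orth}
 \mu_{ij}=0\qquad\text{if }\kappa_i\neq\kappa_j .
\end{equation}
To see this, consider
\[
 I_n(x):=n^d\int|F_{i,n}(z)|^{2-2x}|F_{j,n}(z)|^{2x}\,\dd\zeta,
 \qquad0\leq x\leq1 .
\]
By H\"older's inequality $I_n$ is log-convex in $x$ and bounded in $n$. Choose
a rational $x\in(0,1/2)$ with $(1-x)\kappa_i+x\kappa_j\notin\ZZ$. Lemma
\ref{clr} gives $I_n(x)\sim cn^a(\log n)^b$ with $b\notin\ZZ$, and a bounded
function of this form tends to zero. By log-convexity $I_n(1/2)\to0$. So
\eqref{lap} tends to zero for every $\lambda$, which proves \eqref{orth}.

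The vectors $v$ for which $v^\top\mu v$ vanishes near the origin form a
subspace. By \eqref{scale} it is invariant under $\diag(c^{\gamma_j})$. By
\eqref{orth} it is invariant under projection onto the coordinates with a
given $\kappa_j$. If it is non-zero, it thus contains some $v\neq0$ supported
on the indices of a single type. Then $v^\top\mu v$ vanishes everywhere, by
\eqref{scale}. But $\sum_jv_jq_j$ has that same type, so \eqref{type} and
\eqref{lap} give $\int e^{-2|x|}v^\top\mu(\dd x)v>0$. Hence the subspace is
zero. As the integrand in \eqref{sigma} is positive near the origin, $\Sigma$
is positive definite. \proofend

The next lemma locates the points where $F_{j,n}$ is not small.

\begin{Lem}\label{local}
{\rm (a)} If $q\in\cQ$ has type $(\gamma,\kappa)$, then
$\nu_\tau(q)\leq\gamma$ for all $\tau\in\TT^d$. Locally uniformly in
$s\in\CC^d$,
\begin{equation}\label{loc}
 n^{m_\tau}p(\tau e^{-s/n})\to P_\tau(s),\qquad
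 n^{m_\tau}q_j(\tau e^{-s/n})/r_j(n)\to Q_{j,\tau}(s).
\end{equation}

{\rm (b)} We have $\cZ=\{\tau:Q_{j,\tau}\neq0\text{ for some }j\}$, and this
set is finite.

{\rm (c)} Let $n\to\infty$ along a sequence, let $\zeta_n\in\TT^d$ and
$\inf c_n>0$. If $c_n\to\infty$, or if $n|\zeta_n-\tau|\to\infty$ for all
$\tau\in\cZ$, then $F_{j,n}(e^{-c_n/n}\zeta_n)\to0$.

{\rm (d)} There are functions $G_{j,\tau}$ on $[0,\infty)^d$ satisfying
\eqref{laplace} and $\int|G_{j,\tau}|^2e^{-c|x|}\dd x<\infty$ for all $c>0$.
If $Q_{j,\tau}\neq0$, then $\gamma_j$ is an integer greater than $d/2$.
\end{Lem}

\pf Let $q$ have type $(\gamma,\kappa)$. Take numbers $n_i\in[n,2n]$ and
points $\zeta_i\in\TT^d$ whose mutual distances in the maximum norm are at
least $4/n$. The polydiscs of radius $1/(4n)$ around the points
$(1-1/n_i)\zeta_i$ are disjoint, and they lie in
$\{z:1-2/n\leq|z_l|\leq1-1/(4n)\text{ for all }l\}$. The sub-mean value
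inequality and the monotonicity of integral means give
\begin{equation}\label{pack}
 \sum_i\Big|\frac qp\big((1-1/n_i)\zeta_i\big)\Big|^2\leq CM_q(4n)
 \leq Cn^{2\gamma}(\log n)^\kappa .
\end{equation}
Apply this to a single point. The supremum below is a semialgebraic function
of $n$, so the logarithm can be dropped:
\begin{equation}\label{sup}
 \sup_{\zeta\in\TT^d}\Big|\frac qp\big((1-1/n)\zeta\big)\Big|=O(n^\gamma).
\end{equation}

(a) We have $n^{-\nu_\tau(q)}(q/p)(\tau e^{-s/n})\to q^\tau(s)/P_\tau(s)$
locally uniformly on $\CC_+^d$, and $q^\tau(\one+\ii y)\neq0$ for some
$y\in\RR^d$. So \eqref{sup} gives $\nu_\tau(q)\leq\gamma$. Now \eqref{loc}
follows from Taylor's formula.

(b) Suppose that $q$ has type $(\nu,0)$, where $\nu=\nu_\tau(q)$. Then $q$ is
a combination of basis elements of type at most $(\nu,0)$, and one of them has
$\nu_\tau(q_j)\geq\nu$. By (a), $Q_{j,\tau}\neq0$. The converse inclusion is
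trivial.

For fixed $j$ the set $\{\tau:Q_{j,\tau}\neq0\}$ is semialgebraic, being
defined by orders of vanishing of $p$ and $q_j$. For each of its points choose
$y_\tau\in\RR^d$ with $Q_{j,\tau}(\one+\ii y_\tau)\neq0$. By \eqref{pack} and
\eqref{loc}, the sums of the positive numbers
$|(Q_{j,\tau}/P_\tau)(\one+\ii y_\tau)|^2$ over finite subsets are bounded. So
the set is countable, hence finite.

(c) If $c_n\to\infty$ or $\kappa_j>0$, the claim follows from \eqref{sup} and
the maximum principle. So let $\kappa_j=0$. Passing to subsequences, we may
take $c_n$ bounded, and then $e^{-c_n/n}=1-1/n'$ with $n'$ of the same order
as $n$. It therefore suffices to show, for each $\eta>0$, that the compact
sets
\[
 E_n:=\big\{\zeta\in\TT^d:|F_{j,n}((1-1/n)\zeta)|\geq\eta\big\}
\]
are eventually empty or lie within distance $O(1/n)$ of $\cZ$.

These sets form a semialgebraic family. If they are not eventually empty, they
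are eventually non-empty. Select semialgebraically a point $\zeta(n)\in E_n$
at maximal distance from $\cZ$ (any point, if $\cZ=\emptyset$). For large $n$
the curve $\zeta(n)$ is continuous, and it is either a constant $\tau$ or of
the form $\tau+n^{-a}(v+o(1))$ with $v\neq0$ and $a>0$.

If $a<1$, then $n|\zeta(2n)-\zeta(n)|\to\infty$. The arc over $[n,2n]$ then
contains an unbounded number of $4/n$-separated points, each contributing at
least $\eta^2n^{2\gamma_j}$ to \eqref{pack}. This is impossible. Hence
$\zeta(n)=\tau+O(1/n)$, and \eqref{loc} shows that $Q_{j,\tau}\neq0$. Thus
$\tau\in\cZ$, as required.

(d) Consider the step functions $x\mapsto n^d\tau^kf_{j,n}(k)$, where
$k=\lfloor nx\rfloor$. By \eqref{l2} they are bounded in
$L^2(e^{-c|x|}\dd x)$ for every $c>0$. Their Laplace transforms equal
$(1+o(1))F_{j,n}(\tau e^{-s/n})$. By \eqref{loc}, a weak limit point
$G_{j,\tau}$ satisfies \eqref{laplace}.

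If $Q_{j,\tau}\neq0$, then $\gamma_j=\nu_\tau(q_j)$ is an integer, and by
uniqueness of Laplace transforms $G_{j,\tau}$ is homogeneous of degree
$\gamma_j-d$. So $\int_{|x|\leq c}|G_{j,\tau}|^2\dd x$ is a positive multiple
of $c^{2\gamma_j-d}$. It tends to $0$ with $c$, whence $\gamma_j>d/2$.
\proofend

\begin{Pro}\label{approx}
There are an orthonormal basis $(e_k)$ of $\cH$, integers $k_n\to\infty$ and
linear maps $\iota_n:\cH\to\RR^{T_n}$ such that $\Pi_n:=\iota_n^*\iota_n$ is
the orthogonal projection onto the span of $e_1,\dots,e_{k_n}$, and
\[
 \|K_{j,n}-\iota_nK_j\iota_n^*\|\to0,\qquad j=1,\dots,N .
\]
For $\cZ=\emptyset$ this is to be read as $\|K_{j,n}\|\to0$.
\end{Pro}

\pf Fix $j$ and $\eta>0$. Choose $\widetilde G_\tau\in C_c^\infty((0,\infty)^d)$
with $\int|G_{j,\tau}-\widetilde G_\tau|^2e^{-|x|}\dd x\leq\eta^2$. Put
\[
 \widetilde f_n(k):=n^{-d}\sum_{\tau\in\cZ}\tau^{-k}\widetilde G_\tau(k/n),
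 \qquad\widetilde F_n(z):=\sum_k\widetilde f_n(k)z^k,\qquad
 \widetilde K_n:=\big(\widetilde f_n(t-u)\big)_{t,u\in T_n}.
\]
We claim that
\begin{equation}\label{symbol}
 \limsup_{n\to\infty}\sup_{\zeta\in\TT^d}
 \big|(F_{j,n}-\widetilde F_n)(e^{-1/n}\zeta)\big|\leq\eta .
\end{equation}
Summation by parts shows that the term of $\widetilde F_n(e^{-1/n}\zeta)$
belonging to $\tau$ is $O(1/(n|\zeta-\tau|))$. Take any sequence $\zeta_n$. If
$n|\zeta_n-\tau|\to\infty$ for all $\tau\in\cZ$, both functions tend to zero,
by this bound and Lemma \ref{local}(c). Otherwise, along a subsequence,
$\zeta_n=\tau e^{-\ii y_n/n}$ with $\tau\in\cZ$ and $y_n\to y$. By \eqref{loc}
the difference then tends to the Laplace transform of
$G_{j,\tau}-\widetilde G_\tau$ at $\one+\ii y$, whose modulus is at most
$\eta$. This proves \eqref{symbol}.

Conjugate $K_{j,n}-\widetilde K_n$ by $\diag(e^{-\one\cdot t/n})_{t\in T_n}$,
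whose condition number is bounded. The result is a compression of the
convolution operator whose symbol appears in \eqref{symbol}. Hence
$\limsup_n\|K_{j,n}-\widetilde K_n\|\leq C\eta$.

Now choose $(e_k)$ with smooth components, compactly supported in the interior
of $T$. Define real vectors
$e_{k,n}(t):=n^{-d/2}\sum_\tau\tau^{-t}e_{k,\tau}(t/n)$, $t\in T_n$. Riemann
sums and summation by parts give $e_{i,n}^\top e_{k,n}\to\delta_{ik}$. The
matrix
\[
 L_n^{(m)}:=\sum_{i,k\leq m}\langle e_i,K_je_k\rangle\,e_{i,n}e_{k,n}^\top
\]
has entries
$n^{-d}\sum_{\tau,\tau'}\tau^{-t}(\tau')^u\,\Phi^{(m)}_{\tau,\tau'}(t/n,u/n)$
with smooth kernels $\Phi^{(m)}_{\tau,\tau'}$. As $m\to\infty$ these kernels
converge in $L^2(T\times T)$ to $\delta_{\tau\tau'}G_{j,\tau}(x-y)$. Using
Riemann sums again,
$\limsup_m\limsup_n\|\widetilde K_n-L_n^{(m)}\|_2\leq C\eta$. Since $\eta$ is
arbitrary,
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}\|K_{j,n}-L_n^{(m)}\|=0 .
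\]
For fixed $m$, orthonormalizing $e_{1,n},\dots,e_{m,n}$ changes these vectors
by $o(1)$. Let $k_n\to\infty$ slowly enough, and let $\iota_n$ send $e_k$ to
the orthonormalized $e_{k,n}$ for $k\leq k_n$ and to $0$ for $k>k_n$.
\proofend

\section{Proof of Proposition \ref{conv}}\label{sec3}

We first reduce to Gaussian errors. By \eqref{l2}, every row and column of
$K_{j,n}$ has squared Euclidean norm $O(n^{-d})$. So
$\|K_{j,n}\|\leq\|K_{j,n}\|_2=O(1)$, and the same bound on rows and columns
holds for $K_{i,n}^\top K_{j,n}$. Let $M$ be any of these matrices. Its
diagonal entries are $O(n^{-d})$, so
$\sum_tM_{tt}(\varepsilon_t^2-1)\stoch0$ by uniform integrability. It remains
to consider the forms $\sum_{t\neq u}M_{tu}\varepsilon_t\varepsilon_u$.

Truncate the errors at a high level and standardize them again. By uniform
integrability this changes the forms arbitrarily little in $L^2$, uniformly in
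$n$. So we may assume that the errors are uniformly bounded. Replace them one
at a time by independent standard normal variables. Each form is affine in the
variable being replaced, and its slope is independent of that variable and has
fourth moment $O(n^{-2d})$. For a test function of the forms with bounded
derivatives up to order three, Taylor's formula shows that one replacement
changes the expectation by $O(n^{-3d/2})$. The total change is $O(n^{-d/2})$.

Thus let $\varepsilon$ be standard normal, realized for each $n$ so that
$\iota_n^*\varepsilon=\Pi_nW$. Put
$\cI_n(M):=\varepsilon^\top M\varepsilon-\tr M$. We use the identity
\begin{equation}\label{iso}
 \Cov\big(\cI(M),\cI(M')\big)=\tr(M^*M')+\tr(MM'),
\end{equation}
which also holds for $\cI_n$. Write $K_{j,n}=L_{j,n}+R_{j,n}$ with
$L_{j,n}:=\iota_nK_j\iota_n^*$. Both terms have bounded Hilbert--Schmidt
norms, and $\|R_{j,n}\|\to0$ by Proposition \ref{approx}. Hence
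$\|K_{i,n}^\top K_{j,n}-L_{i,n}^\top L_{j,n}\|_2\to0$, and in $L^2$
\[
 A_{n,ij}-\E A_{n,ij}=\cI(\Pi_nK_i^*\Pi_nK_j\Pi_n)+o(1)
 \to\cI(K_i^*K_j)=B_{ij}-\E B_{ij}.
\]
With Proposition \ref{mean} this gives $A_n\to\Gamma+B$.

Since $\tr K_{j,n}=0$, we have $D_{n,j}=\cI_n(L_{j,n})+\xi_{n,j}$, where
$\xi_{n,j}:=\cI_n(R_{j,n})$. The first term tends to $Y_j$ in $L^2$. Fix $m$
and compress $R_{j,n}$ to the orthogonal complement of
$\iota_ne_1,\dots,\iota_ne_m$. This changes it by at most
$2\sqrt m\,\|R_{j,n}\|$ in Hilbert--Schmidt norm, and makes $\xi_n$
independent of $\omega_1,\dots,\omega_m$. As $m$ is arbitrary, $\xi_n$ is
asymptotically independent of $W$ and asymptotically uncorrelated with $Y$.

All kernels are supported in the positive orthant, so
$\tr(K_{i,n}K_{j,n})=\tr(K_iK_j)=0$. By \eqref{iso}, $\Cov D_n=\E A_n$ and
$\Cov Y=\E B$. It follows that $\Cov\xi_n\to\Sigma-\E B=\Gamma$, which is
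therefore positive semidefinite.

Finally, diagonalization writes $v^\top\xi_n$ as
$\sum_k\lambda_{k,n}(\omega_{k,n}^2-1)$ with independent standard normal
$\omega_{k,n}$, where $\max_k|\lambda_{k,n}|\to0$ and
$2\sum_k\lambda_{k,n}^2\to v^\top\Gamma v$. Lyapunov's theorem gives
$\xi_n\distr\mathcal N(0,\Gamma)$. \proofend

\section{Proof of Proposition \ref{limit}}\label{sec4}

If $\cZ=\emptyset$, then $A=\Sigma$ and $H$ has law
$\mathcal N(0,\Sigma^{-1})$. So let $\cZ\neq\emptyset$. We study $H$ by adding
to $W$ a deterministic signal concentrated near the corner $x_0$.

Put $P:=(P_\tau)_{\tau\in\cZ}$, $Q_j:=(Q_{j,\tau})_{\tau\in\cZ}$ and
$J:=\{j:Q_j\neq0\}$. Replacing the $q_j$ of one type by another basis of their
span transforms $H$ by a fixed invertible matrix, and by \eqref{loc} it
transforms the $Q_j$ linearly. So we may assume that the non-zero $Q_j$ of
each type are linearly independent over $\RR$. Since $Q_{j,\tau}$ is
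homogeneous of degree $m_\tau-\gamma_j$, the families $P$ and $Q_j$, $j\in J$,
are then linearly independent. Let $\cP$ be their real span, and let $\cP_0$
be the span of the $Q_j$.

For $\psi=(\psi_\tau)_{\tau\in\cZ}$ with $\psi_\tau\in C_c^\infty(\RR^d;\CC)$
and $\psi_{\bar\tau}=\overline{\psi_\tau}$, define a real symmetric form on
$\cP$ by
\[
 [u,v]_\psi:=\sum_{\tau\in\cZ}\int_{x\leq0}u_\tau(\partial)\psi_\tau\,
 \overline{v_\tau(\partial)\psi_\tau}\,\dd x .
\]
Call $\psi$ {\em admissible\/} if this form is positive definite. By
Plancherel's theorem this is the case if all $\psi_\tau$ equal one non-zero
real function supported in $(-\infty,0)^d$. Fix such a $\psi$ and denote its
form by $[\cdot,\cdot]_0$.

Let $\tau\in\cZ$ and $s\in\CC_+^d$, with $s$ real if $\tau$ is real. For
$c\geq0$, the form
\begin{equation}\label{forms}
 [u,v]_c:=[u,v]_0+c\re\big(u_\tau(s)\overline{v_\tau(s)}\big)
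\end{equation}
is a limit of admissible forms. Indeed, translate the fixed $\psi$ far in the
direction $-\one$. Then add to its $\tau$ component a real multiple of
$e^{s\cdot x}$, smoothly cut off far from the origin, and add the conjugate
function to the $\bar\tau$ component if $\bar\tau\neq\tau$.

\begin{Lem}\label{proj}
{\rm (a)} Let $\lambda$ be a non-zero linear functional on a subspace
$\mathcal L\subset\cP_0$. For some admissible $\psi$, the
$[\cdot,\cdot]_\psi$-orthogonal projection of $P$ onto $\mathcal L$ is not
annihilated by $\lambda$.

{\rm (b)} For some admissible $\psi$, the projection $\sum_{j\in J}g_jQ_j$ of
$P$ onto $\cP_0$ is such that one of the polynomials
$P_\tau-\sum_{j\in J}g_jQ_{j,\tau}$ has a zero in $\CC_+^d$.
\end{Lem}

\pf Both properties persist under small changes of the form, in (b) by
Hurwitz's theorem. So we may use the forms \eqref{forms}.

(a) Let $w^c$ be the projection with respect to $[\cdot,\cdot]_c$, and put
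$R:=P-w^0$. Choose $u\in\mathcal L$ with $\lambda=[u,\cdot]_0$ on
$\mathcal L$. Differentiating $[u,P-w^c]_c=0$ gives
\[
 \frac{\dd}{\dd c}\lambda(w^c)\Big|_{c=0}
 =\re\big(u_\tau(s)\overline{R_\tau(s)}\big).
\]
Take $\tau$ with $u_\tau\neq0$, and note that
$\deg u_\tau<m_\tau=\deg R_\tau$. If $\tau$ is real, the right hand side is a
product of two non-zero real polynomials in $s$. Otherwise $u_\tau/R_\tau$ is
a non-constant rational function, so it is not purely imaginary throughout an
open subset of $\CC^d$. In both cases the derivative is non-zero for some
permitted $s$, and then $\lambda(w^c)\neq0$ for some $c$.

(b) Choose $j$, $\tau$ and $v\in(0,\infty)^d$ with $Q_{j,\tau}(v)\neq0$. If
$\tau$ is real, put $s=v$. Otherwise put $s=e^{\ii\vartheta}v$, with
$|\vartheta|<\pi/2$ chosen so that $P_\tau(s)/Q_{j,\tau}(s)$ is real. This is
possible because the ratio is homogeneous of degree $\gamma_j\geq2$. In both
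cases $x:=P_\tau(s)/Q_{j,\tau}(s)$ is real.

The residual $R^c$ of $P$ after projection onto $\cP_0$ with respect to
$[\cdot,\cdot]_c$ satisfies
\[
 [R^c,R^c]_0+c|R^c_\tau(s)|^2\leq[P-xQ_j,P-xQ_j]_0 .
\]
So along a sequence $c\to\infty$ the polynomials $R^c_\tau$ converge to a
polynomial that has leading part $P_\tau$ and vanishes at $s$. By Hurwitz's
theorem, $R^c_\tau$ has a zero in $\CC_+^d$ for some $c$. \proofend

For admissible $\psi$, $u\in\cP$ and small $\delta>0$, define $u^\delta\in\cH$
by
\[
 u^\delta_\tau(x):=\delta^{-d/2}\big(u_\tau(\partial)\psi_\tau\big)
 \big((x-x_0)/\delta\big),\qquad x\in T .
\]
Near $x_0$ the set $T$ coincides with $\{x\leq x_0\}$. By \eqref{laplace},
$G_{j,\tau}*P_\tau(\partial)\chi=Q_{j,\tau}(\partial)\chi$ for every test
function $\chi$, and the convolution at $x$ involves only points $y\leq x$.
Hence
\begin{equation}\label{bump}
 \langle u^\delta,v^\delta\rangle=[u,v]_\psi,\qquad
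 K_jP^\delta=\delta^{\gamma_j}Q_j^\delta,\qquad
 u^\delta\to0\text{ weakly as }\delta\to0 .
\end{equation}

For $\phi\in\cH$ let $A(\phi)$, $D(\phi)$ and $H(\phi)$ be obtained by
replacing $W$ with $W+\phi$. Then
\begin{equation}\label{shift}
\begin{split}
 A_{ij}(\phi)&=\Gamma_{ij}+\langle V_i+K_i\phi,V_j+K_j\phi\rangle,\\
 D_j(\phi)&=D_j+\langle V_j,\phi\rangle+\langle W,K_j\phi\rangle
 +\langle K_j\phi,\phi\rangle .
\end{split}
\end{equation}
By the Cameron--Martin theorem the laws of $W$ and $W+\phi$ are equivalent,
and the density has second moment $e^{\|\phi\|^2}$.

\medskip\noindent{\em Invertibility.}
Fix an admissible $\psi$ and a small $\delta$, and let $\phi=cP^\delta$ with
$c\to\infty$. Let $\Lambda$ be diagonal, with entries $1/c$ on $J$ and $1$
elsewhere. By \eqref{bump} and \eqref{shift}, $\Lambda A(\phi)\Lambda$
converges almost surely to a block diagonal matrix, with the positive definite
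blocks $(\delta^{\gamma_i+\gamma_j}[Q_i,Q_j]_\psi)_{i,j\in J}$ and
$(\Sigma_{ij})_{i,j\notin J}$. So $\det A(cP^\delta)$ is almost surely a
non-zero polynomial in $c$. By Fubini's theorem it is almost surely non-zero
for some fixed $c$. By equivalence of the laws, $\det A\neq0$ almost surely.

Moreover, $c^{-1}\Lambda D(\phi)\to(\delta^{\gamma_j}[Q_j,P]_\psi)_{j=1}^N$.
Therefore, almost surely,
\begin{equation}\label{det}
 H_j(cP^\delta)\to\delta^{-\gamma_j}g_j(\psi),\qquad j\in J,
\end{equation}
where $\sum_{j\in J}g_j(\psi)Q_j$ is the projection of $P$ onto $\cP_0$.

\medskip\noindent{\em Non-degeneracy.}
Suppose that $v^\top H$ is almost surely constant. If $w$ is supported outside
$J$, then $Aw=\Gamma w$. Replacing $\xi$ by $\xi+\Gamma w$ preserves null sets
and changes $H$ into $H+w$. So $v$ is supported in $J$. By \eqref{det},
$\sum_{j\in J}v_j\delta^{-\gamma_j}g_j(\psi)$ does not depend on $\delta$.
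Hence $\sum_{j\in J:\gamma_j=\gamma}v_jg_j(\psi)=0$ for every $\gamma$ and
every admissible $\psi$. Lemma \ref{proj}(a) gives $v=0$.

\medskip
It remains to show that $H$ is not normal. We shall use that
$\PP(\|B\|\leq\eta)>0$ for every $\eta>0$. This holds because $\tr B$ is a sum
of squares of independent centred normal variables with summable variances.

\medskip\noindent{\em Non-normality when $\Gamma$ is invertible.}
Conditioning on $W$, we see that $H$ has the continuous density
$\varphi(h)=\E[\det A\;\varphi_\Gamma(Ah-Y)]$, where $\varphi_\Gamma$ is the
density of $\xi$. Fix $j\in J$, let $v$ be the $j$th unit vector, and put
$w(x):=\varphi(xv)/\varphi_\Gamma(x\Gamma v)$. Then
\[
 w(x)=\E\Big[\det A\;Z_x
 \exp\big(-\tfrac12(xBv-Y)^\top\Gamma^{-1}(xBv-Y)\big)\Big],\qquad
 Z_x:=e^{xY_j-x^2B_{jj}} .
\]
Restrict the expectation to $\{\|B\|\leq\eta,\ |Y|\leq C_\eta\}$, which has
positive probability for large $C_\eta$, and use $\det A\geq\det\Gamma$. Since
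$\eta$ is arbitrary, we obtain
\begin{equation}\label{lower}
 \liminf_{|x|\to\infty}x^{-2}\log w(x)\geq0 .
\end{equation}

For Gaussian errors $\E\exp(xD_{n,j}-x^2A_{n,jj}/2)=1$, because
$\det(I-xK_{j,n})=1$. Proposition \ref{conv}, Fatou's lemma and the
independence of $\xi$ and $W$ give $\E\exp(xY_j-x^2B_{jj}/2)\leq1$ for all
$x$. Replacing $x$ by $2x$, we get $\E Z_x^2\leq1$. Also $B_{jj}>0$ almost
surely, so $Z_x\to0$ almost surely, and hence weakly in $L^2$, as
$|x|\to\infty$. Since $\det A\in L^2$, it follows that $w(x)\to0$.

If $H$ were normal, $\log w$ would be a polynomial of degree at most two
tending to $-\infty$ in both directions. This contradicts \eqref{lower}.

\medskip\noindent{\em Non-normality when $\Gamma$ is singular.}
Take $h\neq0$ with $\Gamma h=0$. Since $h^\top(\E B)h=h^\top\Sigma h>0$, we
have $h_j\neq0$ for some $j\in J$. Let $\gamma$ be the smallest $\gamma_j$
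among these $j$, and put $J_0:=\{j\in J:\gamma_j<\gamma\}$. Set $Q_j':=Q_j$ if
$\gamma_j\leq\gamma$ and $Q_j':=0$ otherwise. Then $u:=\sum_jh_jQ_j'$ is not
in the span of the $Q_j$, $j\in J_0$.

Let $u^\perp$ be the component of $u$ orthogonal to this span. Apply Lemma
\ref{proj}(a) to the span of $u$ and the $Q_j$, $j\in J_0$, with the
coefficient of $u$ as the functional. This gives an admissible $\psi$ with
$[u^\perp,P]_\psi\neq0$. We fix it and drop the subscript.

Let $\eta>0$ and $\phi=\eta\delta^{-\gamma}P^\delta$. Now let $\Lambda$ be
diagonal, with entries $\delta^{\gamma-\gamma_j}$ on $J_0$ and $1$ elsewhere.
As $\delta\to0$ it tends to the projection $\Lambda_0$ onto the coordinates
outside $J_0$, and $\|\Lambda_{jj}K_j\phi-\eta(Q_j')^\delta\|\to0$. By
\eqref{bump} and \eqref{shift},
\[
 \Lambda A(\phi)\Lambda\stoch
 \eta^2\big([Q_i',Q_j']\big)_{i,j}+\Lambda_0A\Lambda_0,\qquad
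 \delta^\gamma\Lambda D(\phi)\stoch\eta^2\big([Q_j',P]\big)_j .
\]
The limiting matrix is invertible, because $A$ is positive definite and the
$Q_j$, $j\in J_0$, are linearly independent. So
$\delta^\gamma\Lambda^{-1}H(\phi)$ converges in probability to the solution
$y$ of
\begin{equation}\label{normal}
 \eta^2[Q_i',R]=(\Lambda_0A\Lambda_0y)_i,\quad i=1,\dots,N,\qquad
 R:=P-\sum_jy_jQ_j' .
\end{equation}

The equations with $i\in J_0$ say that $R$ is orthogonal to these $Q_i$, so
$[u,R]=[u^\perp,R]$. Multiply \eqref{normal} by $h_i$ and sum over $i$. Since
$\Lambda_0h=h$ and $\Gamma h=0$, we get
\[
 [u^\perp,P]-\sum_{j\notin J_0}y_j[u^\perp,Q_j']=\eta^{-2}h^\top B\Lambda_0y .
\]
On the event $\{\|B\|\leq\eta^2\}$ this forces $|\Lambda_0y|>c$, with a
constant $c>0$ that does not depend on $\eta$. Hence
\[
 \liminf_{\delta\to0}\PP\big(|H(\phi)|>c\delta^{-\gamma}\big)
 \geq\PP(\|B\|\leq\eta^2)>0 .
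\]
By the Cauchy--Schwarz inequality,
$\PP(|H|>x)\geq e^{-\|\phi\|^2}\PP(|H(\phi)|>x)^2$. Take $x=c\delta^{-\gamma}$
and note that $\|\phi\|^2=\eta^2\delta^{-2\gamma}[P,P]$. Then
\[
 \liminf_{x\to\infty}x^{-2}\log\PP(|H|>x)\geq-\eta^2[P,P]/c^2 .
\]
As $\eta$ is arbitrary, the tails of $H$ are heavier than those of any normal
vector. \proofend

\section{Proof of Theorem \ref{stab}}\label{sec5}

Let $h_n\to h$ in $\RR^N$, and put $p_n:=p-\sum_jh_{n,j}q_j/r_j(n)$. We claim
that
\begin{equation}\label{cont}
 c_n:=n\log\varrho(p_n)\to\sigma(h)<\infty .
\end{equation}
By \eqref{loc}, for every $\tau\in\TT^d$ the functions
$n^{m_\tau}p_n(\tau e^{-s/n})$ converge locally uniformly on $\CC^d$ to the
non-zero polynomial $P_{\tau,h}$.

For the upper bound, suppose that $c_n\geq c>0$ along a subsequence. The
polynomial $p_n$ has a zero $z_n=e^{-c_n/n}\zeta_n$ with $\zeta_n\in\TT^d$,
and then $\sum_jh_{n,j}F_{j,n}(z_n)=1$. By Lemma \ref{local}(c), along a
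further subsequence $z_n=\tau e^{-s_n/n}$ with $\tau\in\cZ$ and $s_n\to s$.
Then $P_{\tau,h}(s)=0$ and $\re s_l=\lim c_n$ for all $l$. So $\limsup c_n$ is
less than $+\infty$ and at most $\sigma(h)$.

For the lower bound, Hurwitz's theorem gives $\liminf c_n\geq\min_l\re s_l$
for every $\tau\in\TT^d$ and every zero $s\in\CC^d$ of $P_{\tau,h}$. It
remains to show that $\liminf c_n\geq0$. Since $\varrho(p)=1$, there is
$\tau\in\TT^d$ with $m_\tau\geq1$. For any such $\tau$,
\begin{equation}\label{realzero}
 P_\tau(\ii y)=0\qquad\text{for some } y\in\RR^d\setminus\{0\}.
\end{equation}
Indeed, take $y'\in\RR^d$ not parallel to $\one$ and a root $\lambda$ of
$P_\tau(\lambda\one+\ii y')$. This root is purely imaginary, because $P_\tau$
has no zeros in $\CC_+^d$ or in $-\CC_+^d$.

The non-zero polynomials $\lambda\mapsto P_\tau(\lambda\one+\ii ky)$,
$k\in\mathbb N$, vanish at $0$. Divided by their largest coefficients, they
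converge along a subsequence to a non-zero polynomial vanishing at $0$. By
\eqref{laplace} and the Riemann--Lebesgue lemma,
$(P_{\tau,h}/P_\tau)(\lambda\one+\ii ky)\to1$ for each $\lambda>0$. The
degrees are bounded, so with the same normalization the polynomials
$P_{\tau,h}(\lambda\one+\ii ky)$ have the same limit. They therefore have
roots tending to $0$, and \eqref{cont} follows.

Since \eqref{cont} holds whenever $h_n\to h$, the function $\sigma$ is
continuous. Theorem \ref{main} and the extended continuous mapping theorem now
give \eqref{rho2}, whether or not $\cZ$ is empty. In particular (ii) implies
(iii).

Let $\cZ\neq\emptyset$ and take $\psi$ from Lemma \ref{proj}(b). The function
$\sigma$ depends only on the coordinates in $J$. By homogeneity of $P_\tau$
and $Q_{j,\tau}$,
\[
 \sigma\big((\delta^{-\gamma_j}g_j(\psi))_{j\in J}\big)
 =\delta^{-1}\sigma\big((g_j(\psi))_{j\in J}\big)>0 .
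\]
Given $x$, \eqref{det} shows that $\PP(\sigma(H(cP^\delta))>x)>0$ for small
$\delta$ and large $c$. By equivalence of the laws, $\PP(\sigma(H)>x)>0$. So
(iii) fails, and the three conditions are equivalent.

Finally we prove \eqref{rho1}. Let $\cZ=\emptyset$, so that $H$ has a positive
density. For real $n\geq3$ put
\[
 \Psi(h,n):=\varrho\Big(p-\sum_jh_jq_j/r_j(n)\Big)-1 .
\]
The number $\varrho(p)$ is the largest modulus of a root of the monic
polynomials $\lambda^kp(\zeta/\lambda)$, $\zeta\in\TT^d$, where
$k=\max_{\ell\in S}|\ell|$. It is thus a continuous semialgebraic function of
the coefficients. As the $\gamma_j$ and $\kappa_j$ are rational, $\Psi$ is
continuous and is a semialgebraic function of $(h,n,\log n)$. So it satisfies
a relation
\begin{equation}\label{alg}
 \sum_i\Phi_i(h,n,\log n)\Psi(h,n)^i=0,
\end{equation}
where $i$ runs over a finite non-empty set and the $\Phi_i$ are non-zero
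polynomials. Locally uniformly in $h$ we have
$\Phi_i=(\varphi_i(h)+o(1))n^{a_i}(\log n)^{b_i}$, with non-zero polynomials
$\varphi_i$. The open set $\Omega$ on which no $\varphi_i$ vanishes has full
measure.

Fix $h\in\Omega$ and let $(h',n)\to(h,\infty)$ along a sequence on which
$\Psi\neq0$. Along a subsequence, two terms $i\neq i'$ of \eqref{alg} are of
the largest order. Along a further subsequence, therefore,
\[
 n^a(\log n)^b\,\Psi(h',n)\to y\neq0,\qquad
 (a,b)=\frac{(a_i-a_{i'},\,b_i-b_{i'})}{i-i'} .
\]
By \eqref{alg}, $y$ is a root of $\sum_l\varphi_l(h)y^l$, where $l$ runs over
the indices maximizing $(a_l-la,b_l-lb)$. So only finitely many triples
$(a,b,y)$ can occur for this $h$, and $(a,b)$ lies in a finite subset of
$\mathbb Q^2$ that does not depend on $h$.

Consequently, given $\eta>0$, for $h'$ in a small ball around $h$ and
$n>n_0$, the value $\Psi(h',n)$ lies in $\{0\}$ or in one of the intervals
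$n^{-a}(\log n)^{-b}[y-\eta,y+\eta]$. For small $\eta$ and large $n_0$ these
sets are disjoint. By continuity and connectedness only one of them occurs. It
is not $\{0\}$: replacing $z$ by $cz$ in a polynomial multiplies $\varrho$ by
$c>0$, so $\varrho$ cannot equal $1$ on an open set.

Thus each $h\in\Omega$ has a single triple, and its pair $(a,b)$ is locally
constant in $h$. Let $(a,b)$ now be the smallest pair that occurs on $\Omega$.
Then $n^a(\log n)^b\Psi(h_n,n)\to g(h)$ whenever $h_n\to h\in\Omega$, where
$g\neq0$ on a non-empty open set. The extended continuous mapping theorem
gives \eqref{rho1}, and (iii) forces $(a,b)>(1,0)$. Replacing $n$ by $n/c$
shows that $g(\diag(c^{\gamma_j})h)=c^ag(h)$ for almost all $h$. So $g$ is not
almost everywhere constant. \proofend

\section{Proof of Theorem \ref{plane}}\label{sec6}

Let $\tau\in\cZ$, so that $m_\tau\geq2$, and suppose that $P_\tau$ is a power
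of a linear form. With $y$ from \eqref{realzero} we have
$P_\tau(s+\ii ky)=P_\tau(s)$ for all $k$. For $s\in\CC_+^d$, \eqref{laplace}
and the Riemann--Lebesgue lemma show that the polynomial
$k\mapsto Q_{j,\tau}(s+\ii ky)$ tends to $0$ as $k\to\infty$. So
$Q_{j,\tau}=0$ for all $j$, which contradicts Lemma \ref{local}(b).

Conversely, let the set of lags be rectangular and let $P_\tau$ have two
non-proportional linear factors. By \citet[Theorem 2.1]{gkvw}, a polynomial of
bidegree $(n_1,n_2)$ with constant term $1$ and no zeros in the open unit
bidisc equals $\det(I-\Delta(z)L)$ for some contraction $L$ on
$\CC^{n_1}\oplus\CC^{n_2}$. Here $\Delta(z)=z_1E_1+z_2E_2$, and $E_1,E_2$ are
the projections onto the two summands. We apply this to $p(\tau z)$.

The space $\mathcal V:=\ker(I-L)=\ker(I-L^*)$ reduces $L$, and $I-L$ is
invertible on $\mathcal V^\perp$. Let $E$ be the compression of $E_1$ to
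$\mathcal V$. In the decomposition $\mathcal V\oplus\mathcal V^\perp$, the
first diagonal block of $I-\Delta(e^{-s})L$ is $s_1E+s_2(I-E)+O(|s|^2)$ and
the off-diagonal blocks are $O(|s|)$. Taking the Schur complement, we get
\[
 P_\tau(s)=c\det\big(s_1E+s_2(I-E)\big),\qquad c\neq0 .
\]
So $E$ is not a multiple of the identity. Hence there are orthogonal unit
vectors $u,v\in\mathcal V$ with $v^*E_1u\neq0$.

Put $g_l(z):=v^*(I-\Delta(z)L)^{-1}E_lu$ for $l=1,2$. By Cramer's rule,
$p(\tau z)g_l(z)$ is a polynomial of bidegree at most $(n_1,n_2)$. From
$(I-\Delta(z)L)u=(1-z_1)E_1u+(1-z_2)E_2u$ we obtain
$(1-z_1)g_1+(1-z_2)g_2=v^*u=0$. Hence
\[
 f(z):=\frac{g_1(z)}{1-z_2}=-\frac{g_2(z)}{1-z_1}
\]
is again a polynomial of bidegree at most $(n_1,n_2)$ divided by $p(\tau z)$.
Since $v^*L=v^*$,
\begin{equation}\label{pole}
 f(r,r)=\frac{v^*E_1u}{(1-r)^2},\qquad0<r<1 .
\end{equation}

On the line $z=\lambda(1,e^{\ii\vartheta})$, $|\vartheta|\leq\pi$, the
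function $g_l$ is a power series in $\lambda$ with coefficients of modulus at
most $1$. So the mean of $|g_l|^2$ over the circle $|\lambda|=1-1/n$ is at
most $n$. On this circle
\[
 |f|=\frac{|g_1|+|g_2|}{|1-z_1|+|1-z_2|}
 \leq C\,\frac{|g_1|+|g_2|}{1/n+|\vartheta|} .
\]
Integrating over $\vartheta$ gives
\begin{equation}\label{small}
 \int_{\TT^2}\big|f((1-1/n)\zeta)\big|^2\dd\zeta=O(n^2).
\end{equation}

As the set of lags is rectangular, we can write
$f(z)-f(0)=((q'+\ii q'')/p)(\tau z)$ with $q',q''\in\cQ$. The Taylor
coefficients of $q'/p$ and $q''/p$ are real, so \eqref{small} gives
$M_{q'}(n)+M_{q''}(n)=O(n^4)$. By \eqref{pole} and $P_\tau(\one)\neq0$, one of
these two polynomials, say $q'$, is non-zero and has $\nu_\tau(q')\geq2$. By
Lemma \ref{local}(a) its type is $(2,0)$ and $\nu_\tau(q')=2$. Thus
$\tau\in\cZ$. \proofend

\begin{thebibliography}{99}

\bibitem[Atiyah et al.(1970)]{abg}
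Atiyah, M. F., Bott, R. and G\aa rding, L. (1970) Lacunas for hyperbolic
differential operators with constant coefficients I. {\em Acta Math.\/}
{\bf 124}, 109--189.

\bibitem[Baran and Pap(2011)]{bp}
Baran, S. and Pap, G. (2011) Parameter estimation in a spatial unit root
autoregressive model. arXiv:1102.3318.

\bibitem[Baran et al.(2012)]{bps}
Baran, S., Pap, G. and Sikolya, K. (2012) Testing stability in a spatial
unilateral autoregressive model. arXiv:1203.4346.

\bibitem[Baran et al.(2007)]{bpz}
Baran, S., Pap, G. and van Zuijlen, M. C. A. (2007) Asymptotic inference for
unit roots in spatial triangular autoregression. {\em Acta Appl. Math.\/}
{\bf 96}, 17--42.

\bibitem[Baryshnikov and Pemantle(2011)]{bape}
Baryshnikov, Y. and Pemantle, R. (2011) Asymptotics of multivariate sequences,
part III: quadratic points. {\em Adv. Math.\/} {\bf 228}, 3127--3206.

\bibitem[Bhattacharyya et al.(1997)]{brf}
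Bhattacharyya, B. B., Richardson, G. D. and Franklin, L. A. (1997) Asymptotic
inference for near unit roots in spatial autoregression. {\em Ann. Statist.\/}
{\bf 25}, 1709--1724.

\bibitem[Bochnak et al.(1998)]{bcr}
Bochnak, J., Coste, M. and Roy, M.-F. (1998) {\em Real Algebraic Geometry.\/}
Springer, Berlin.

\bibitem[Chan and Wei(1988)]{cw}
Chan, N. H. and Wei, C. Z. (1988) Limiting distributions of least squares
estimates of unstable autoregressive processes. {\em Ann. Statist.\/}
{\bf 16}, 367--401.

\bibitem[Cluckers and Miller(2011)]{cm}
Cluckers, R. and Miller, D. J. (2011) Stability under integration of sums of
products of real globally subanalytic functions and their logarithms.
{\em Duke Math. J.\/} {\bf 156}, 311--348.

\bibitem[Comte et al.(2000)]{clr}
Comte, G., Lion, J.-M. and Rolin, J.-P. (2000) Nature log-analytique du volume
des sous-analytiques. {\em Illinois J. Math.\/} {\bf 44}, 884--888.

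\bibitem[G\'erard(1998)]{ger}
G\'erard, P. (1998) Description du d\'efaut de compacit\'e de l'injection de
Sobolev. {\em ESAIM Control Optim. Calc. Var.\/} {\bf 3}, 213--233.

\bibitem[Grinshpan et al.(2016)]{gkvw}
Grinshpan, A., Kaliuzhnyi-Verbovetskyi, D. S., Vinnikov, V. and Woerdeman,
H. J. (2016) Stable and real-zero polynomials in two variables.
{\em Multidimens. Syst. Signal Process.\/} {\bf 27}, 1--26.

\bibitem[Knese(2015)]{kn}
Knese, G. (2015) Integrability and regularity of rational functions.
{\em Proc. London Math. Soc.\/} {\bf 111}, 1261--1306.

\bibitem[Paulauskas(2007)]{paul}
Paulauskas, V. (2007) On unit roots for spatial autoregressive models.
{\em J. Multivariate Anal.\/} {\bf 98}, 209--226.

\bibitem[Rotar'(1979)]{rot}
Rotar', V. I. (1979) Limit theorems for polylinear forms.
{\em J. Multivariate Anal.\/} {\bf 9}, 511--530.

\bibitem[Sevast'yanov(1961)]{sev}
Sevast'yanov, B. A. (1961) A class of limit distributions for quadratic forms
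of normal stochastic variables. {\em Theory Probab. Appl.\/} {\bf 6},
337--340.

\bibitem[Sims et al.(1990)]{ssw}
Sims, C. A., Stock, J. H. and Watson, M. W. (1990) Inference in linear time
series models with some unit roots. {\em Econometrica\/} {\bf 58}, 113--144.

\bibitem[Tj{\o}stheim(1978)]{tj}
Tj{\o}stheim, D. (1978) Statistical spatial series modelling.
{\em Adv. Appl. Probab.\/} {\bf 10}, 130--154.

\end{thebibliography}

\end{document}
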